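# A SQUARE-ROOT LAW FOR BEST-CASE TENSOR COMPLETION VIA EQUALLY WEIGHTED ORIENTATION INVARIANT TUBAL NUCLEAR NORM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Orientation Invariant Tubal Nuclear Norm (OITNN) averages the Tubal Nuclear Norms (TNNs) of a tensor over all orientations. Wang, Zhou, Jin and Zhao argued that it cannot essentially improve on the sample complexity or estimation error of TNN. We show that this fails for individual tensors, and determine how far it can fail. Consider $K$-way tensors of large side $d$, with $K\ge3$ fixed, whose average rank is at least $R/d$ in every orientation. Assume uniform sampling, Gaussian noise, and an entrywise bound at least twice the largest true magnitude. For $9\le R\le cd^2$ we construct such a tensor that equally weighted OITNN completes from $O(\sqrt R\,d^{K-2}\log^{K+2}d)$ entries, exactly without noise and stably with noise. Each of its $K$ constituent TNNs needs $\Omega(Rd^{K-2})$ entries. With full observation and sufficiently weak noise, the squared errors differ by a factor $\Omega(\sqrt R)$. Conversely, no tensor in the class allows an order below $\sqrt R\,d^{K-2}$ when the weights are equal, or for any weights when $K=3$. The examples are necessarily ill-conditioned, but a gain of $d^{1-\delta}$ already occurs at polynomially small error, for any fixed $\delta>0$.

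**Key words:** *tensor completion, tensor SVD, sum of norms, sample complexity, lower bound*

**Mathematics Subject Classification:** *15A69, 90C25, 62H12*

## 1 Introduction

Multi-way measurements are often incomplete and noisy, and low-rank models are the usual means of restoring them. The tensor singular value decomposition [5] measures rank after a Fourier transform along one mode, which leads to the Tubal Nuclear Norm (TNN). To avoid favouring one mode, Wang et al. [14] averaged the TNNs of all orientations and obtained the Orientation Invariant Tubal Nuclear Norm (OITNN).

Wang, Zhou, Jin and Zhao [15] applied OITNN to noisy tensor completion. For a $K$-way tensor of side $d$ and tubal ranks $r$, their error bound is small once about $rd^{K-1}\log d$ entries are observed. Their experiments favour OITNN over TNN. Nevertheless, they infer from Mu et al. [9] and Oymak et al. [11] that OITNN "cannot provide essentially lower estimation error or sample complexity than TNN" [15, Sec. 5].

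The lower bounds of [9, 11], and their extension by Kliesch, Szarek and Jung [6], involve the *effective rank*, the squared ratio of nuclear norm to Frobenius norm. They justify the quoted statement for well-conditioned tensors, and hence in the worst case. However, TNN pays for the *true* rank when recovery must be accurate, and the two ranks differ when singular values decay. The discussion in [11] indicates a logarithmic advantage for a combination of two $l_1$-norms. We know of no earlier tensor on which OITNN provably beats all its constituents by a growing factor under uniform sampling.

Let $R_k$ be $d$ times the average rank in orientation $k$. We work with large cubical tensors, fixed $K\ge3$, uniform sampling, Gaussian noise and a slack entrywise bound. We make three contributions.

1). **An example.** For $9\le R\le cd^2$ we construct a real tensor with all $R_k\ge R$ on which each TNN needs $\Omega(Rd^{K-2})$ entries. Equally weighted OITNN needs only $O(\sqrt R\,d^{K-2}\log^{K+2}d)$. At the top of this range every TNN needs a constant fraction of the tensor, while OITNN needs a fraction $O(d^{-1}\log^{K+2}d)$.

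2). **A matching lower bound.** With equal weights, or any weights if $K=3$, exact recovery of *every* tensor with all $R_k\ge R$ needs $\Omega(\sqrt R\,d^{K-2})$ entries. No condition number enters. For denoising under sufficiently weak noise, the upper and lower bounds match up to constants.

3). **A separation at polynomial accuracy.** For fixed $\delta\in(0,1)$, a variant of the example is completed by OITNN from $d^{K-1+\delta}$ entries. Each TNN needs $\Omega(d^{K-\delta})$ entries merely to reach relative error $d^{-C_\delta}$.

The mechanism is cancellation. The Fourier slices in one orientation have high rank but span a small space of matrices. Their polar factors form a large subgradient, and a neighbouring orientation absorbs almost all of it.

Sec. 2 fixes notation and Sec. 3 states the problem. The example is built in Sec. 4 and the bounds are stated in Sec. 5. Sec. 6 discusses their limits. Proofs are collected in the appendices.

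## 2 Notations and Preliminaries

**Notations.** Tensors are indexed by $\mathbb Z_d^K$, and modes are numbered cyclically modulo $K$. Put
$$D=d^K,\qquad \bar d=d^{K-2},\qquad [K]=\{1,\dots,K\}.$$
The positive constants $c,C,C_0,C_1$ depend only on $K$, and $c,C$ may change between occurrences. Throughout, $K\ge3$ is fixed and $d$ exceeds a constant depending on $K$.

The standard basis tensors are $e_\omega$, and $\odot$ is the entrywise product. For complex tensors, $\langle\mathcal X,\mathcal Y\rangle=\mathrm{Re}\sum_\omega\overline{\mathcal X_\omega}\mathcal Y_\omega$. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms. The *polar factor* of a matrix with compact SVD $U\Sigma V^*$ is $UV^*$.

### 2.1 Fourier Slices

**Definition 2.1** (Slices). Let $\widetilde{\mathcal X}$ be the unitary DFT of $\mathcal X$ along all modes. The $t$-th *slice in orientation $k$* is the matrix $\mathcal X^{k,t}\in\mathbb C^{d\times\bar d}$ of entries $\widetilde{\mathcal X}(x)$ with $x_{k+1}=t$. Its rows are indexed by $x_k$ and its columns by the other $K-2$ frequencies. Define
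$$f_k(\mathcal X)=\sum_t\|\mathcal X^{k,t}\|_*,\qquad R_k(\mathcal X)=\sum_t\operatorname{rank}\mathcal X^{k,t},\qquad \|\mathcal X\|_{\rm op}=\max_{k,t}\|\mathcal X^{k,t}\|.$$

The transforms along modes other than $k+1$ act unitarily on rows and columns. Hence, for the mode-$k$ 3D-unfolding $\mathcal X_{[k]}$ of [15], the TNN is $f_k(\mathcal X)/\sqrt d$ and the average rank is $R_k(\mathcal X)/d$.

### 2.2 Orientation Invariant TNN

**Definition 2.2** (OITNN [14], multiplied by $\sqrt d$). For weights $w_k\ge0$ with sum 1, let $f_w=\sum_kw_kf_k$. We write $f$ for the equally weighted norm. Putting all the weight on $k$ gives the $k$-th TNN.

Each orientation has at most $d^2$ nonzero singular values, so $f_w$ is $d$-Lipschitz in the Frobenius norm.

Given $\mathcal L^*$, let $P_k^\perp$ map each slice $\mathcal H^{k,t}$ to $(I-UU^*)\mathcal H^{k,t}(I-VV^*)$, where $U\Sigma V^*$ is the compact SVD of the same slice of $\mathcal L^*$. Let $P_k=I-P_k^\perp$, and let $\mathcal U_k$ be the tensor whose slices in orientation $k$ are the polar factors $UV^*$. The subgradient inequality for the nuclear norm gives
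$$f_k(\mathcal L^*+\mathcal H)-f_k(\mathcal L^*)\ge\langle\mathcal U_k,\mathcal H\rangle+f_k(P_k^\perp\mathcal H).\tag{2.1}$$

## 3 Noisy Tensor Completion via OITNN and TNN

### 3.1 The Observation Model

A real tensor $\mathcal L^*\ne0$ is observed through $\mathcal Y=\mathcal B\odot(\mathcal L^*+\sigma\mathcal E)$, with $\sigma\ge0$. The following assumptions hold throughout.

**Assumption 3.1** (Sampling and noise). The entries of $\mathcal B$ are Bernoulli$(p)$, those of $\mathcal E$ are standard Gaussian, and all are independent. The expected sample size is $N=pD$.

**Assumption 3.2** (Slack entrywise bound). The bound $\mathbf a$ below satisfies $2\|\mathcal L^*\|_\infty\le\mathbf a\le\infty$.

### 3.2 The Estimators

Up to the scaling of $\lambda>0$, the estimator of [15] is
$$\hat{\mathcal L}\in\operatorname*{argmin}_{\|\mathcal L\|_\infty\le\mathbf a}\ \frac12\|\mathcal B\odot(\mathcal Y-\mathcal L)\|_{\rm F}^2+\lambda f_w(\mathcal L),\tag{3.1}$$
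over real tensors. For $\lambda=0$ we interpret (3.1) as minimizing $f_w(\mathcal L)$ subject to $\mathcal B\odot\mathcal L=\mathcal Y$ and $\|\mathcal L\|_\infty\le\mathbf a$. Write $\Delta=\hat{\mathcal L}-\mathcal L^*$.

Our lower bounds have the following form, which allows $\lambda$ to be tuned with knowledge of $\mathcal L^*$.

**Definition 3.3** (Barrier). The norm $f_w$ has an *$(x,\tau)$-barrier* at $\mathcal L^*$ if the following hold for all $p\in(0,1]$ and $\sigma\ge0$.

- (B1) The probability that some solution of (3.1), for some $\lambda\ge0$, has $\|\Delta\|_{\rm F}<\tau$ is at most $4N/(x\bar d)$.
- (B2) With probability at least $0.9$, every solution for every $\lambda\ge0$ satisfies
$$\|\Delta\|_{\rm F}\ge\tau\qquad\text{or}\qquad\|\mathcal B\odot\Delta\|_{\rm F}^2\ge\sigma^2x\bar d/4900.$$

A barrier remains valid when $x$ or $\tau$ is decreased. By (B1), exact recovery with probability $1/2$ needs $N\ge x\bar d/8$. By (B2), the squared error is at least $c\sigma^2x\bar d$ for sufficiently small $\sigma$.

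Two questions arise.

**Q1:** *Can OITNN pass a barrier that holds for all $K$ TNNs?*

**Q2:** *Which barrier holds for OITNN at every tensor?*

## 4 Construction of the Example

Fix an odd integer $n\ge3$ and an integer $h\ge1$. Set
$$m=(16n)^h,\qquad R=n^{2h},\qquad\rho=(32n)^h=2^hm,\qquad\text{and assume } d>2Km.\tag{4.1}$$
For $h=1$ we have $\rho=32\sqrt R$. The building block is the following array.

**Lemma 4.1** (Rapidly rotating polar factors). *There is an array $X\in\mathbb C^{m\times n^h\times n^h}$ with these properties.*

*(a) Each matrix $X(:,:,t)$ has all its $n^h$ singular values in $[m^{-n},1]$.*

*(b) These matrices span a space of dimension at most $2^h$.*

*(c) If $Q(:,:,t)$ is the polar factor of $X(:,:,t)$, then $\|Q(i,:,:)\|\le1/2$ for every $i$.*

Thus $X(i,:,:)$ has small rank, while $Q(i,:,:)$ spreads its mass over many small singular values.

Partition $\{1,\dots,Km\}$ into sets $I_1,\dots,I_K$ of size $m$. The $2K$ sets $\pm I_k$ are disjoint in $\mathbb Z_d$. Define $\widetilde{\mathcal L^*}$ in three steps.

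**Step 1.** For each $k$, place a copy of $X(i,j,t)$ inside the box $I_k^K$. Let $i$ run along mode $k$, $j$ along mode $k-1$, and $t$ along mode $k+1$. Hold each remaining mode at one element of $I_k$.

**Step 2.** Place the complex conjugates at the negated frequencies, and zeros elsewhere.

**Step 3.** Multiply the entry at $x$ by $\xi_1(x_1)\cdots\xi_K(x_K)$, with signs $\xi_l(y)=\xi_l(-y)\in\{\pm1\}$. Rescale to $\|\mathcal L^*\|_{\rm F}=1$.

Conjugate symmetry makes $\mathcal L^*$ real. Lemma 4.1(a) gives $R_k(\mathcal L^*)\ge2R$ for all $k$. The next lemma shows that $f$ nevertheless treats $\mathcal L^*$ like an incoherent tensor of total rank $\rho$.

**Lemma 4.2** (Cancellation of subgradients). *For a suitable choice of signs, there are a complex tensor $\mathcal S$, a complex subspace $T$ with orthogonal projector $P=I-P^\perp$, and a norm $\|\cdot\|_\diamond$ such that, for all complex $\mathcal H,\mathcal W$,*
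$$f(\mathcal L^*+\mathcal H)-f(\mathcal L^*)\ge\langle\mathcal S,\mathcal H\rangle+\frac1{2K}\|P^\perp\mathcal H\|_\diamond,\tag{4.2}$$
$$\|\mathcal H\|_{\rm F}\le\|\mathcal H\|_\diamond,\qquad\langle\mathcal W,\mathcal H\rangle\le\|\mathcal W\|_{\rm op}\|\mathcal H\|_\diamond,\tag{4.3}$$
$$\|\mathcal S\|_{\rm F}^2\le C\rho,\qquad\dim T\le C\rho\bar d,\tag{4.4}$$
$$\|\mathcal S\|_\infty^2\le\frac{C\rho\log^Kd}{D},\qquad\max_\omega\|Pe_\omega\|_{\rm F}^2\le\frac{C\rho\log^Kd}{d^2}.\tag{4.5}$$

Both lemmas are proved in Appendix A. We fix such signs and call the resulting tensor *the example*.

## 5 Statistical Performance of the Estimators

The first lemma turns any direction of steep descent into a barrier. It adapts the failure criterion of [11, Theorem 3.1], which uses the direction $\mathcal H=\mathcal L^*$.

**Lemma 5.1** (Barrier from a descent direction). *Let $\mathcal L^*$ and $\mathcal H$ be nonzero real tensors, and let $\gamma>0$ satisfy $\gamma^2\bar d\ge2\cdot10^4$. If*
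$$f_w(\mathcal L^*-\mathcal H)\le f_w(\mathcal L^*)-\gamma\|\mathcal H\|_{\rm F},\tag{5.1}$$
*then $f_w$ has a $(\gamma^2,\tau)$-barrier at $\mathcal L^*$, where $\tau=\min\{\gamma\|\mathcal H\|_{\rm F}/(4d),\|\mathcal L^*\|_\infty\}$.*

The second lemma transfers (4.2) to the observed entries. Put $\rho'=\rho\log^{K+2}d$.

**Lemma 5.2** (Growth under sampling). *Let $\mathcal L^*$ be the example, and let $N\ge C_0\rho'\bar d$ with $C_0$ sufficiently large. With probability at least $1-1/(2d)$, all $\mathcal H$ satisfy*
$$f(\mathcal L^*+\mathcal H)-f(\mathcal L^*)\ge\frac1{4K}\|P^\perp\mathcal H\|_\diamond-z\|\mathcal B\odot\mathcal H\|_{\rm F},\qquad z=C\sqrt{\frac{\rho'}{p\log d}},\tag{5.2}$$
$$\|\mathcal H\|_{\rm F}\le\frac3{\sqrt p}\big(\|\mathcal B\odot\mathcal H\|_{\rm F}+\|P^\perp\mathcal H\|_\diamond\big).\tag{5.3}$$

Together the two lemmas answer **Q1**.

**Theorem 5.3** (OITNN beats every constituent TNN). *Under Assumptions 3.1–3.2 and (4.1), the example has the following properties.*

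*(i) Every TNN $f_k$ has an $(R,d^{-n-K})$-barrier at $\mathcal L^*$.*

*(ii) Use equal weights, and let $N\ge C_0\rho'\bar d$. If $\sigma=\lambda=0$, then $\mathcal L^*$ is the unique solution of (3.1) with probability at least $1-1/d$. If $\sigma>0$ and $\lambda=C_1\sigma\sqrt{p\bar d\log d}$ for a suitable $C_1$, then with probability at least $1-1/d$ every solution satisfies*
$$\|\mathcal B\odot\Delta\|_{\rm F}^2\le C\sigma^2\rho'\bar d,\qquad\|\Delta\|_{\rm F}\le C\sigma\rho'\sqrt{\bar d}/p.\tag{5.4}$$

*(iii) Use equal weights, $p=1$, $\sigma>0$ and $\lambda=48K\sigma\sqrt{\bar d}$. Then $\|\Delta\|_{\rm F}^2\le C\sigma^2\rho\bar d$ with probability at least $1-1/d$.*

When $C_0\rho'\bar d\le N\ll R\bar d$, the error of OITNN therefore vanishes linearly with $\sigma$. The error of each TNN stays above a positive floor, however $\lambda$ is tuned.

The next theorem answers **Q2**.

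**Theorem 5.4** (A barrier at every tensor). *Under Assumptions 3.1–3.2, let $\mathcal L^*\neq0$ be any real tensor. Let $R_{\min}=\min_kR_k(\mathcal L^*)$, and let $\theta$ be the smallest nonzero singular value among its slices. Then $f_w$ has an $(x,\tau)$-barrier with $\tau=\min\{c\theta/d,\|\mathcal L^*\|_\infty\}$, in each of these cases:*

*(i) $x=\sqrt{R_{\min}}/K^2$, for equal weights;*

*(ii) $x=\sqrt{R_{\min}}/36$, for $K=3$ and any weights;*

*(iii) $x=\max\{1,R_{\min}/d\}/K^2$, for any $K$ and any weights.*

The proofs are in Appendix B. Two choices of $(n,h)$ show what the theorems mean.

**Corollary 5.5** (Square-root law). *Let $9\le R_0\le(d/(100K))^2$, and consider the real tensors with $R_{\min}\ge R_0$.*

*(i) For every such tensor, equally weighted OITNN needs $N\ge c\sqrt{R_0}\,\bar d$ for exact recovery with probability $1/2$. For $p=1$ and sufficiently small $\sigma$, its squared error is at least $c\sigma^2\sqrt{R_0}\,\bar d$ with probability at least $0.9$.*

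*(ii) One such tensor attains the first bound up to a factor $C\log^{K+2}d$ and the second up to a factor $C$. On this tensor, every TNN obeys the lower bounds in (i) with $R_0$ in place of $\sqrt{R_0}$.*

Indeed, (i) is Theorem 5.4(i). For (ii), take $h=1$ and the least odd $n\ge\sqrt{R_0}$. Then $n\le2\sqrt{R_0}$, so (4.1) holds with $R\ge R_0$ and $\rho\le64\sqrt{R_0}$.

For $R_0\asymp d^2$ all tubal ranks are of order $d$, and the sample size in [15, Eq. (5.13)] is of order $D\log d$. The same estimator actually needs only $d^{K-1}$ entries, up to logarithms. By Theorem 5.4(iii), no choice of weights lowers this order.

**Corollary 5.6** (Polynomial accuracy). *Fix $\delta\in(0,1)$. There are $c_\delta,C_\delta>0$, depending only on $\delta$ and $K$, such that for all large $d$ some real tensor of unit Frobenius norm has the following properties. Equally weighted OITNN recovers it exactly from $N\ge d^{K-1+\delta}$ noiseless entries with probability at least $1-1/d$. Every TNN has a $(c_\delta d^{2-\delta},d^{-C_\delta})$-barrier at it.*

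To see this, fix an odd $n$ with $(16n)^\delta\ge256$, and take the largest $h$ allowed by (4.1). Then $m\ge d/(32Kn)$ and
$$R=m^2/256^h\ge m^{2-\delta},\qquad\rho\le m^{1+\delta/8}\le d^{1+\delta/8}.$$
Theorem 5.3 applies, with $C_\delta=n+K$.

**Remark 5.7** (Ill-conditioning is necessary). Suppose the nonzero singular values in each orientation lie within a factor $\kappa$ of one another. Lemma 5.1 with $\mathcal H=\mathcal L^*$ gives a barrier with $x=f_w(\mathcal L^*)^2/\|\mathcal L^*\|_{\rm F}^2\ge R_{\min}/\kappa^2$. This is the effective-rank bound of [9, 11], so the example does not contradict those papers.

**Remark 5.8** (Gaussian measurements). The separation also holds in the measurement model of [9], without logarithms. By (4.2), a unit descent direction $\mathcal H$ of $f$ has $\|P^\perp\mathcal H\|_\diamond\le C\sqrt\rho$. Hence
$$\langle\mathcal E,\mathcal H\rangle\le\|P\mathcal E\|_{\rm F}+C\sqrt\rho\,\|\mathcal E\|_{\rm op},$$
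and the descent cone has Gaussian width $O(\sqrt{\rho\bar d})$. A constant multiple of the squared width suffices for exact recovery with high probability [3, Corollary 3.3], so OITNN needs $O(\rho\bar d)$ measurements. The proof of (B1), with $\mathcal B\odot$ replaced by the projector onto the span of the measurements, shows that each TNN needs $\Omega(R\bar d)$.

## 6 Conclusion and Discussion

Averaging TNNs over orientations can replace the total rank $R$ by $\sqrt R$ in both the sample complexity and the denoising error. With equal weights, or with three modes, no tensor permits more. The limitation stated in [15] thus holds in the worst case but not tensor by tensor.

The results have three limits.

1). The examples are designed and ill-conditioned. They do not explain the gains measured on remote sensing data in [15].

2). For $p<1$, $h=1$ and weak noise, the first bound in (5.4) is sharp up to logarithms by (B2). The second is only a stability bound, and we do not claim it is sharp.

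3). For $K\ge4$ and unequal weights, our bounds match only when $R_{\min}$ is of order $d^2$, up to logarithms. Tuned weights might beat the square-root law at intermediate ranks.

## A Proofs of the Results in Sec. 4

### A.1 Proof of Lemma 4.1

It suffices to treat $h=1$. For general $h$, take the $h$-fold Kronecker power in each of the three indices. Singular values, polar factors and spectral norms are multiplicative, and the span has dimension at most $2^h$.

**A tridiagonal matrix with an almost diagonal polar factor.** Index rows and columns by $0,\dots,n-1$. Put $\epsilon=1/(4\sqrt n)$ and $\Gamma=\operatorname{diag}((-\epsilon^2)^x)$, and let $Z$ be the lower shift matrix. Define
$$A_u=(I+uZ)\Gamma(I+uZ)^\top\quad(0\le u\le\epsilon),\qquad A=A_\epsilon.$$
The matrix $A$ is symmetric and tridiagonal. For $x\ge1$,
$$A_{xx}=(-\epsilon^2)^x+\epsilon^2(-\epsilon^2)^{x-1}=0.\tag{A.1}$$
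Its singular values lie in $[(1-\epsilon)^2\epsilon^{2n-2},(1+\epsilon)^2]$. Those of $A/2$ therefore lie in $[(16n)^{-n},1]$.

Every $A_u$ is symmetric and invertible, so its polar factor is $M_u=\operatorname{sign}(A_u)$. The matrix $M_0$ is diagonal with entries $\pm1$. We bound $M_\epsilon-M_0$ by a multiplicative perturbation estimate, of the kind studied in [7].

We have $\dot A_u=GA_u+A_uG^\top$, where $G=Z(I+uZ)^{-1}$ and $\|G\|_{\rm F}\le\sqrt n/(1-\epsilon)$. Work in an orthonormal eigenbasis of $A_u$, with eigenvalues $\mu_a$. By the divided-difference formula for derivatives of matrix functions [1, Sec. V.3], $(\dot M_u)_{ab}=0$ if $\mu_a\mu_b>0$. Otherwise
$$(\dot M_u)_{ab}=\frac{2(G_{ab}\mu_b+\mu_aG_{ba})}{|\mu_a|+|\mu_b|}.$$
Thus $(\dot M_u)_{ab}^2\le4(G_{ab}^2+G_{ba}^2)$. Integrating over $u$ gives
$$\|M_\epsilon-M_0\|_{\rm F}\le\frac{\sqrt8\,\epsilon\sqrt n}{1-\epsilon}\le1.\tag{A.2}$$

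**The array.** Let $(q_0,\dots,q_{n-1})=(0,1,-1,2,-2,\dots)$, a complete residue system modulo $n$. Let $\zeta=e^{2\pi\mathrm i/n}$ and $\Lambda=\operatorname{diag}(\zeta^{q_x})$. Let $F$ consist of $n$ columns of the unitary DFT matrix of order $16n$. For $t\in\mathbb Z_n$ define
$$X(:,:,t)=\tfrac12F\Lambda^tA\Lambda^t,\qquad\text{so that}\qquad Q(:,:,t)=F\Lambda^tM_\epsilon\Lambda^t.$$
Property (a) follows because $F$ is an isometry.

By (A.1), $A_{xy}\ne0$ only if $x=y=0$ or $|x-y|=1$. In these cases $q_x+q_y\in\{0,1\}$. Hence $\Lambda^tA\Lambda^t=A'+\zeta^tA''$ for two fixed matrices, which proves (b).

For (c), fix $i$ and write
$$Q(i,y,t)=\sum_xF_{ix}(M_\epsilon)_{xy}\,\zeta^{t(q_x+q_y)}.$$
So $Q(i,:,:)=W\Phi$, where $\Phi=(\zeta^{st})_{s,t}$ has norm $\sqrt n$, and $W$ has the entry $F_{ix}(M_\epsilon)_{xy}$ at position $(y,q_x+q_y\bmod n)$.

The map $(x,y)\mapsto(y,q_x+q_y\bmod n)$ is a bijection. It sends the diagonal to the positions $(y,2q_y)$, which lie in distinct rows and columns because $n$ is odd. The part of $W$ coming from $M_0$ therefore has spectral norm $(16n)^{-1/2}$. By (A.2), the remainder has Frobenius norm at most $(16n)^{-1/2}$. Hence $\|Q(i,:,:)\|\le2\sqrt{n/(16n)}=1/2$. $\square$

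### A.2 Proof of Lemma 4.2

Steps 1–3 hold for all choices of signs. Put $r=2^h$ and $J_k=I_k\cup(-I_k)$.

**Step 1: Heavy and light slices.** Each slice meets at most one of the $2K$ boxes, and each orientation has at most $2Km$ nonzero slices. Call a nonzero slice $(k,t)$ with $t\in J_k$ *heavy*, and all other slices *light*.

Light slices have rank at most $r$. To check this, write $X(i,j,t)=\sum_{s\le r}X_s(i,j)v_s(t)$ by Lemma 4.1(b). Consider a slice of the $k$-th box, or of its conjugate, in an orientation $l\ne k$.

- If $l=k-1$, the slice is some $X(i,:,:)$, up to scaling, signs, conjugation and zero padding. Its rank is at most $r$.
- If $l=k+1$, its rows are indexed by $t$, so its rank is at most $r$.
- Otherwise mode $l$ is held fixed, and there is at most one nonzero row.

**Step 2: Cancellation.** Split $\mathcal U_k=\mathcal Q_k+\mathcal O_k$ into its heavy and light slices. Step 1 gives $\|\mathcal O_k\|_{\rm F}^2\le2K\rho$.

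Now view $\mathcal Q_k$ in orientation $k-1$. Its nonzero slices have indices in $J_k$, where the slices of $\mathcal L^*$ are light. Up to signs, conjugation and padding, they are the matrices $Q(i,:,:)$, so their spectral norms are at most $1/2$. Consequently
$$\langle\mathcal Q_k,\mathcal H\rangle\ge\langle P_{k-1}\mathcal Q_k,\mathcal H\rangle-\tfrac12f_{k-1}(P_{k-1}^\perp\mathcal H).$$
On one such slice $W$, the projection has squared Frobenius norm at most $\|U^*W\|_{\rm F}^2+\|WV\|_{\rm F}^2\le r/2$. There are $2m$ such slices, so $\|P_{k-1}\mathcal Q_k\|_{\rm F}^2\le\rho$.

Averaging (2.1) over $k$ now gives
$$f(\mathcal L^*+\mathcal H)-f(\mathcal L^*)\ge\langle\mathcal S,\mathcal H\rangle+\frac1{2K}\sum_lf_l(P_l^\perp\mathcal H),\tag{A.3}$$
where $\mathcal S=K^{-1}\sum_k(\mathcal O_k+P_{k-1}\mathcal Q_k)$ satisfies $\|\mathcal S\|_{\rm F}^2\le C\rho$.

**Step 3: The subspace and the norm.** For $l\in[K]$, let $\Pi_l$ contain the frequencies $x$ for which $l$ is the least index with $x_{l+1}\notin J_l$. Let $\Pi_0$ contain those with $x_{l+1}\in J_l$ for all $l$. These product sets partition $\mathbb Z_d^K$.

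Cut $\Pi_l$ along the slices of orientation $l$, and cut $\Pi_0$ along those of orientation 1. Call the pieces *cells*. Each cell is a submatrix of the slice it was cut from, and no slice is used twice. Let $\mathcal H_\alpha$ be the restriction of $\widetilde{\mathcal H}$ to cell $\alpha$, and define
$$\|\mathcal H\|_\diamond=\sum_\alpha\|\mathcal H_\alpha\|_*.$$
This norm satisfies (4.3).

For a cell $\alpha$, take the left and right singular spaces of the corresponding slice of $\mathcal L^*$. Restrict their vectors to the rows and columns of $\alpha$, obtaining spaces $U_\alpha$ and $V_\alpha$.

For cells of $\Pi_l$ with $l\ge1$, the slice is light, so both spaces have dimension at most $r$. For cells of $\Pi_0$ both spaces are zero. Indeed, the slice of $\mathcal L^*$ is then supported in $J_1^K$, whereas the rows of the cell have $x_1\in J_K$ and its columns have $x_3\in J_2$. Therefore
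$$\sum_\alpha(\dim U_\alpha+\dim V_\alpha)\le4K^2\rho.\tag{A.4}$$

Define the orthogonal projector $P^\perp$ by $(P^\perp\mathcal H)_\alpha=P_{U_\alpha^\perp}\mathcal H_\alpha P_{V_\alpha^\perp}$, and let $T$ be its kernel. Then $\dim T\le4K^2\rho\bar d$, which completes (4.4).

A vector in $U_\alpha^\perp$, padded with zeros, is orthogonal to the left singular space of the whole slice. The same holds on the right. So if $\alpha$ was cut from slice $(l,t)$, then $(P^\perp\mathcal H)_\alpha$ is a compression of $(P_l^\perp\mathcal H)^{l,t}$. Hence $\|P^\perp\mathcal H\|_\diamond\le\sum_lf_l(P_l^\perp\mathcal H)$, and (A.3) implies (4.2).

**Step 4: The signs.** Choose the signs uniformly and independently, subject to $\xi_l(y)=\xi_l(-y)$. They act on each slice by row and column signs. Thus $\widetilde{\mathcal S}$, and orthonormal bases $\{u\}$ of $U_\alpha$ and $\{v\}$ of $V_\alpha$, are fixed arrays multiplied by the corresponding products of signs.

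Each $(e_\omega)_\alpha$ equals $D^{-1/2}\phi\psi^\top$, where $\phi,\psi$ have unimodular entries and at most $\bar d$ coordinates. Consider the quantities
$$\sqrt D\,\mathcal S_\omega/\sqrt\rho,\qquad u^*\phi,\qquad\psi^\top v.$$
There are at most $d^C$ of them. Each is a polynomial of degree at most $K$ in independent signs. Each has second moment at most $C$, since at most $2^K$ frequencies share a monomial.

A real polynomial $g$ of degree at most $K$ in independent signs satisfies $\|g\|_{L^s}\le(s-1)^{K/2}\|g\|_{L^2}$ for $s\ge2$ [10, Theorem 9.21]. Apply this to real and imaginary parts with $s=C\log d$. By Markov's inequality and a union bound, some choice of signs makes all the quantities at most $C\log^{K/2}d$ in modulus.

This proves the first bound in (4.5). The second follows from (A.4) and
$$\|Pe_\omega\|_{\rm F}^2\le\frac{\bar d}{D}\sum_\alpha\Big(\sum_u|u^*\phi|^2+\sum_v|\psi^\top v|^2\Big).\qquad\square$$

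## B Proofs of the Results in Sec. 5

### B.1 Proof of Lemma 5.1

Let $\mathcal H_0=\mathcal H/\|\mathcal H\|_{\rm F}$, and consider a solution with $\|\Delta\|_{\rm F}<\tau$. By Assumption 3.2, the entrywise constraint is inactive. Optimality gives $\mathcal G\in\partial f_w(\hat{\mathcal L})$ with
$$\mathcal G=\mathcal B\odot\mathcal G,\qquad\lambda\mathcal G=\mathcal B\odot(\sigma\mathcal E-\Delta),\qquad\|\mathcal G\|_{\rm F}\le d.\tag{B.1}$$
This includes the case $\lambda=0$. By (5.1) and convexity,
$$f_w(\mathcal L^*)-\gamma\|\mathcal H\|_{\rm F}\ge f_w(\hat{\mathcal L})-\langle\mathcal G,\Delta+\mathcal H\rangle\ge f_w(\mathcal L^*)-2d\tau-\langle\mathcal G,\mathcal H\rangle.$$
Therefore
$$\gamma/2\le\langle\mathcal G,\mathcal H_0\rangle\le d\,\|\mathcal B\odot\mathcal H_0\|_{\rm F}.\tag{B.2}$$
Since $\mathbb E\|\mathcal B\odot\mathcal H_0\|_{\rm F}^2=p$, Markov's inequality bounds the probability of (B.2) by $4pd^2/\gamma^2$. This is (B1).

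For (B2), note that $\|\mathcal B\odot\mathcal H_0\|_{\rm F}\le\sqrt{40p}$ with probability at least $39/40$. If $\gamma/(2d)>\sqrt{40p}$, this event excludes (B.2) and we are done.

Otherwise $N\ge\gamma^2\bar d/160\ge125$. By Chebyshev's inequality, the events
$$|\langle\mathcal B\odot\mathcal E,\mathcal H_0\rangle|\le\sqrt{40p},\qquad\|\mathcal B\odot\mathcal E\|_{\rm F}^2\ge N/4$$
fail with probabilities at most $1/40$ and $16/(3N)$. So all three events hold with probability at least $0.9$.

On these events, write $y=\|\mathcal B\odot\Delta\|_{\rm F}$. Then (B.1) and (B.2) give
$$\lambda d\ge\sigma\sqrt N/2-y,\qquad\lambda\gamma/2\le\sqrt{40p}\,(\sigma+y).$$
Eliminating $\lambda$ and using $\gamma/(2d)\le\sqrt{40p}$ yields $\sigma\gamma\sqrt{\bar d}/4\le\sqrt{40}\,(\sigma+2y)$. Since $\gamma\sqrt{\bar d}\ge141$, we obtain $y\ge\sigma\gamma\sqrt{\bar d}/70$. $\square$

### B.2 Proof of Lemma 5.2

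We use the golfing scheme of Gross [4], in the Bernoulli form of [2]. For completion with a single TNN, see [8].

We need the following consequences of [12, Theorems 1.5–1.6]. Let $Y_i$ be independent centred matrices with at most $D$ rows and columns, and put
$$v=\max\Big\{\Big\|\sum_i\mathbb EY_iY_i^*\Big\|,\Big\|\sum_i\mathbb EY_i^*Y_i\Big\|\Big\}.$$
If all $\|Y_i\|\le L$, then with probability at least $1-d^{-3K}$,
$$\Big\|\sum_iY_i\Big\|\le C\big(\sqrt{v\log d}+L\log d\big).\tag{B.3}$$
If the $Y_i$ are fixed matrices times independent standard Gaussians, the same holds without the term in $L$.

Let $j_0=\lceil2\log_2d\rceil$. Write $\mathcal B$ as the entrywise maximum of $j_0$ independent Bernoulli$(q)$ masks $\mathcal B_j$, where $(1-q)^{j_0}=1-p$. Then $p/j_0\le q\le p$. Put $\mathsf R_j\mathcal W=q^{-1}\mathcal B_j\odot\mathcal W$ and $\nu=\max_\omega\|Pe_\omega\|_{\rm F}^2$. By (4.5) and the assumption on $N$, we have $\nu\log d/q\le C/C_0$.

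For fixed $\mathcal W$ and large $C_0$, the following hold together with probability at least $1-d^{-3}$:
$$\|P(\mathsf R_j\mathcal W-\mathcal W)\|_\infty\le\tfrac12\|\mathcal W\|_\infty,\tag{B.4}$$
$$\|\mathsf R_j\mathcal W-\mathcal W\|_{\rm op}\le C\sqrt{\bar d\log d/q}\,\|\mathcal W\|_\infty,\tag{B.5}$$
$$\|\mathsf R_j\mathcal W\|_{\rm F}\le\sqrt{2D/q}\,\|\mathcal W\|_\infty.\tag{B.6}$$
To verify them, normalize $\|\mathcal W\|_\infty=1$.

- For (B.4), apply (B.3) to each entry, with $L,v\le\nu/q$.
- For (B.5), the slices $e_\omega^{k,t}$ have norm $d^{-1/2}$, and their two Gram sums over $\omega$ are $\bar dI$ and $dI$. Apply (B.3) with $v\le\bar d/q$ and $L=1/(q\sqrt d)$. The first term dominates because $qd^2\ge\log d$.
- For (B.6), apply Chernoff's bound to the number of sampled entries.

Next let $\mathsf G$ be the operator $\mathcal H\mapsto p^{-1}P(\mathcal B\odot\mathcal H)$ on $T$. Apply (B.3) to the operators $(\mathcal B_\omega/p-1)(Pe_\omega)(Pe_\omega)^*$, with $L,v\le\nu/p$. With probability at least $1-d^{-3}$, this gives $\|\mathsf G-I\|\le1/2$. Hence
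$$\|P\mathcal H\|_{\rm F}\le\sqrt{2/p}\,\|\mathcal B\odot P\mathcal H\|_{\rm F}\le\sqrt{2/p}\,\big(\|\mathcal B\odot\mathcal H\|_{\rm F}+\|P^\perp\mathcal H\|_{\rm F}\big),$$
which implies (5.3).

Now define
$$\mathcal W_0=\mathcal S,\qquad\mathcal W_j=P(\mathcal W_{j-1}-\mathsf R_j\mathcal W_{j-1}),$$
$$\mathcal Z_0=p^{-1}\mathcal B\odot\mathsf G^{-1}\mathcal W_{j_0},\qquad\mathcal Z=\mathcal Z_0+\sum_{j=1}^{j_0}\mathsf R_j\mathcal W_{j-1}.$$
Each $\mathcal W_{j-1}$ is independent of $\mathcal B_j$, so (B.4)–(B.6) apply at every step. The total failure probability is at most $(j_0+1)d^{-3}\le1/(2d)$.

By (B.4), $\|\mathcal W_j\|_\infty\le2^{-j}\|\mathcal S\|_\infty$. With (4.5), it follows that
$$\|\mathcal Z_0\|_{\rm F}^2\le\frac2p\|\mathcal W_{j_0}\|_{\rm F}^2\le\frac{C\rho\log^Kd}{pd^4}\le\frac C{C_0}.$$
Together with (B.6), this gives $\|\mathcal Z\|_{\rm F}^2\le C\rho\log^{K+1}d/p$, that is, $\|\mathcal Z\|_{\rm F}\le z$.

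The tensor $\mathcal Z$ is supported on the observed entries, and telescoping gives $P\mathcal Z=P\mathcal S$. Since $\mathcal W_j\in T$ for $j\ge1$,
$$\mathcal Z-\mathcal S=P^\perp\mathcal V,\qquad\mathcal V=\mathcal Z_0+\sum_{j=1}^{j_0}(\mathsf R_j\mathcal W_{j-1}-\mathcal W_{j-1}).$$
By (B.5) and (4.5), $\|\mathcal V\|_{\rm op}\le C/\sqrt{C_0}\le1/(4K)$. Therefore
$$\langle\mathcal S,\mathcal H\rangle=\langle\mathcal Z,\mathcal B\odot\mathcal H\rangle-\langle\mathcal V,P^\perp\mathcal H\rangle\ge-z\|\mathcal B\odot\mathcal H\|_{\rm F}-\frac1{4K}\|P^\perp\mathcal H\|_\diamond.$$
Substituting into (4.2) proves (5.2). $\square$

### B.3 Proof of Theorem 5.3

**Part (i).** Before rescaling, the example has Frobenius norm at most $\sqrt{2KR}\le d$. After rescaling, the $2R$ nonzero singular values of the heavy slices in orientation $k$ are therefore at least $d^{-n-1}$.

Take $\mathcal H=d^{-n-1}\mathcal Q_k$, which is real by conjugate symmetry. Subtracting it lowers each of these singular values by $d^{-n-1}$. Thus (5.1) holds for $f_k$ with $\gamma=\sqrt{2R}$. Lemma 5.1 gives a barrier with
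$$\tau\ge\min\{Rd^{-n-2}/2,\ d^{-K/2}\}\ge d^{-n-K}.$$

**Part (ii).** Work on the event of Lemma 5.2. If $\sigma=\lambda=0$, any solution has $\mathcal B\odot\Delta=0$ and $f(\hat{\mathcal L})\le f(\mathcal L^*)$. Then (5.2) gives $P^\perp\Delta=0$, and (5.3) gives $\Delta=0$.

Let $\sigma>0$. Given $\mathcal B$, a slice of $\mathcal B\odot\mathcal E$ in orientation $k$ is a Gaussian matrix series. Its parameter $v$ is $1/d$ times the larger of two counts:

- the largest number of observed entries sharing their $k$-th index;
- the largest number sharing all indices except the $k$-th and $(k+1)$-th.

Since $pd^2\ge C_0\log d$, Chernoff's bound gives $v\le2p\bar d$ for all $k$, with probability at least $1-d^{-3}$. Hence, with probability at least $1-2d^{-3}$,
$$\|\mathcal B\odot\mathcal E\|_{\rm op}\le\beta:=C\sqrt{p\bar d\log d}.$$

Let $\mathcal E_0$ be the orthogonal projection of $\mathcal B\odot\mathcal E$ onto the real space $\{\mathrm{Re}(\mathcal B\odot\mathcal X):\mathcal X\in T\}$, which has dimension at most $2\dim T$. Put $\mathcal E_1=\mathcal B\odot\mathcal E-\mathcal E_0$. Both parts are supported on the observed entries, and $\mathcal E_1$ is orthogonal to $T$.

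Given $\mathcal B$, the tensors $\mathcal E_1+\mathcal E_0$ and $\mathcal E_1-\mathcal E_0$ have the same law, and $\mathcal E_1$ is their average. Combining this with (4.4) and a chi-square tail bound, we get with probability at least $1-1/(2d)$
$$\|\mathcal E_1\|_{\rm op}\le\beta,\qquad\|\mathcal E_0\|_{\rm F}^2\le C\rho\bar d.$$

Take $\lambda=8K\sigma\beta$, which defines $C_1$. Comparing the objective at $\hat{\mathcal L}$ and $\mathcal L^*$ gives
$$\tfrac12\|\mathcal B\odot\Delta\|_{\rm F}^2\le\sigma\langle\mathcal E_0,\mathcal B\odot\Delta\rangle+\sigma\langle\mathcal E_1,P^\perp\Delta\rangle-\lambda\big(f(\hat{\mathcal L})-f(\mathcal L^*)\big).$$
By (4.3) and (5.2),
$$\tfrac12\|\mathcal B\odot\Delta\|_{\rm F}^2+\sigma\beta\|P^\perp\Delta\|_\diamond\le b\,\|\mathcal B\odot\Delta\|_{\rm F},\qquad b=\sigma\|\mathcal E_0\|_{\rm F}+\lambda z.\tag{B.7}$$
Here $b\le C\sigma\sqrt{\rho'\bar d}$. It follows that
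$$\|\mathcal B\odot\Delta\|_{\rm F}\le2b,\qquad\|P^\perp\Delta\|_\diamond\le\frac{b^2}{2\sigma\beta}\le C\sigma\rho'\sqrt{\bar d/p}.$$
These bounds and (5.3) give (5.4).

**Part (iii).** For $p=1$, (4.2) gives (5.2) directly, with $z=\|\mathcal S\|_{\rm F}\le C\sqrt\rho$.

Undo the transforms on the rows and columns of a slice of $\mathcal E$. Its real and imaginary parts are then $d\times\bar d$ matrices, each with i.i.d. centred Gaussian entries of variance at most 1. Each has spectral norm at most $3\sqrt{\bar d}$, except with probability $2e^{-c\bar d}$ [13, Sec. 7.3]. We may therefore take $\beta=6\sqrt{\bar d}$ in the argument above. Then (B.7) gives $\|\Delta\|_{\rm F}\le2b\le C\sigma\sqrt{\rho\bar d}$. $\square$

### B.4 Proof of Theorem 5.4

Let $s_k$ be the number of nonzero slices of $\mathcal L^*$ in orientation $k$. This is the number of frequencies of mode $k+1$ that occur in the support of $\widetilde{\mathcal L^*}$. A slice in orientation $k$ has at most $s_{k-1}$ nonzero rows, so
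$$R_k\le s_ks_{k-1}\le s_kd.\tag{B.8}$$

Fix $k$. Define $\mathcal H$ by rescaling every nonzero slice of $\mathcal L^*$ in orientation $k$ to Frobenius norm $\theta$. Conjugate symmetry makes $\mathcal H$ real, and $\|\mathcal H\|_{\rm F}=\theta\sqrt{s_k}$.

Subtracting $\mathcal H$ lowers $f_k$ by at least $\theta s_k$. It also amounts to multiplying $\widetilde{\mathcal L^*}$ along mode $k+1$ by a diagonal matrix with entries in $[0,1]$. In every other orientation this contracts rows or columns, so no other $f_l$ increases. Thus (5.1) holds with $\gamma=w_k\sqrt{s_k}$. Choosing the best $k$, it holds with
$$\gamma=g:=\max_kw_k\sqrt{s_k}\ge1/K.$$

**Case (i).** By (B.8), some $s_k\ge\sqrt{R_{\min}}$. With equal weights, $g^2\ge\sqrt{R_{\min}}/K^2$.

**Case (iii).** Choose $k$ with $w_k\ge1/K$. By (B.8), $s_k\ge\max\{1,R_{\min}/d\}$, which gives the stated bound on $g^2$.

**Case (ii).** Let $K=3$. We may assume $g^2<\sqrt{R_{\min}}/36$. Choose $k$ with $w_k\ge1/3$, so that $\sqrt{s_k}\le3g$. Use instead the real tensor $\mathcal H=\theta\,\mathcal U_k$. Its norm is $\theta\sqrt{R_k}$, and subtracting it lowers $f_k$ by $\theta R_k=\sqrt{R_k}\,\|\mathcal H\|_{\rm F}$.

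In each mode, $\mathcal H$ uses only frequencies used by $\mathcal L^*$. So it has at most $s_l$ nonzero slices in an orientation $l\ne k$. Because $K=3$, mode $k+1$ alone indexes either their rows or their columns, and each has rank at most $s_k$. Therefore
$$w_lf_l(\mathcal H)\le w_l\sqrt{s_ls_k}\,\|\mathcal H\|_{\rm F}\le3g^2\|\mathcal H\|_{\rm F}.$$
Hence (5.1) holds with $\gamma=\sqrt{R_k}/3-6g^2\ge\sqrt{R_{\min}}/6$. In particular, $\gamma^2\ge\sqrt{R_{\min}}/36$.

In all cases $\gamma\ge c$ and $\|\mathcal H\|_{\rm F}\ge\theta$. Since $d$ is large, Lemma 5.1 applies and gives the stated barriers. $\square$
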